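# The Complexity of Mixed Strategy Relevant Equilibria with Boolean Payoffs in Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed Nash equilibria of finite concurrent games in which the agents randomise independently and observe states but not actions. Constrained existence of such equilibria is known to be undecidable. We consider equilibria with Boolean payoffs, where every agent wins with probability 0 or 1. For explicitly given games with reachability, safety, Büchi, coBüchi, parity or Muller objectives, we show that the constrained existence, social welfare and Pareto optimality problems for these equilibria are in PSPACE. No bound is placed on memory or on the probabilities used. All three problems are PSPACE-complete for Muller objectives. For Büchi objectives they are complete for the existential theory of the reals when the number of agents is fixed and at least five (three for constrained existence). The upper bounds come from solving a more general problem: winning almost surely against an adversary whose identity is hidden and determines the goal.

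## 1 Introduction

Rational synthesis [15] asks for a behaviour of a multi-agent system from which no agent wants to deviate. For concurrent games with $\omega$-regular objectives, Bouyer *et al.* [6] solved this problem for pure Nash equilibria (NE). Actions are hidden in their model, so a deviation may have several possible authors, who must all be punished. Their *suspect game* keeps track of these agents.

Bhaduri [5] used this framework to study *relevant* equilibria, those with many winners or with a Pareto optimal set of winners, and proposed mixed strategies as an extension. In full generality that extension is impossible. Constrained existence of mixed NE is undecidable for three agents with reachability objectives, and so is existence under a social welfare constraint [7].

Both notions of relevance, however, concern a *set of winners*. They keep their meaning for mixed equilibria in which each agent wins with probability 0 or 1. We call these *Boolean equilibria*. In deterministic games they include all pure equilibria, and they also allow randomised threats.

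Randomisation changes what it means to be a suspect. Suppose that two agents can each trigger the same two signals, with different frequencies, and that a third agent must reward one of them after every signal. No finite history clears either suspect. To reward the deviator only finitely often, the third agent has to run a statistical test. In general the deviator can adapt to the test and hide in the noise. Moreover, even a known deviator may have to be punished with probabilities that tend to zero [2].

We show that Boolean equilibria are nevertheless decidable in polynomial space, even with stochastic transitions. Table 1 lists the results. The lower bounds hold for deterministic games. The Büchi case, which is the easiest for pure strategies, becomes hard for the existential theory of the reals, $\exists\mathbb R$.

| Objective | Pure NE: constrained existence [6] | Boolean equilibria: all three problems |
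|---|---|---|
| Reachability, safety, coBüchi | NP-c | in PSPACE |
| Büchi | P-c | $\exists\mathbb R$-h, in PSPACE; $\exists\mathbb R$-c for any fixed number $n\ge5$ of agents |
| Parity | $\mathsf P^{\mathsf{NP}}_\parallel$-c | $\exists\mathbb R$-h, in PSPACE |
| Muller | PSPACE-c | PSPACE-c |

*Table 1: Complexities for games with explicit transition tables.*

The proof treats evidence against a suspect as the gain from betting against her predictions. At a single state, we show that the interaction between bets and vanishing probabilities is captured exactly by one system of polynomial inequalities with infinitesimal weights. A recursion on the objectives then combines the states.

### 1.1 Related Work

The closest result is by Ummels and Wojtczak [24]. They call the existence of an NE with a given Boolean payoff the *strictly qualitative* problem, and prove it decidable for turn-based stochastic games. There a deviation from a pure strategy identifies its author. To our knowledge, decidability was not known for concurrent games with hidden actions. Relevant equilibria were introduced in [10].

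Three known problems are related to our Theorem 3.1.

- De Alfaro and Henzinger [2] solve almost-sure winning in two-player concurrent $\omega$-regular games.
- Brice *et al.* study teams that randomise independently against a known opponent, for reachability [8] and for limit-sure winning [9].
- Multiple-environment Markov decision processes [13, 21, 23] have a hidden environment, but no adversary and a common objective.

Theorem 3.1 concerns almost-sure winning with an adversary, independent randomisation and a hidden scenario together. Alon *et al.* [3] show that a deviator from a *given* profile can be identified from the infinite play. We must also choose the profile, and act on the evidence during the play.

Several tools are borrowed. Describing null sets by diverging supermartingales is Ville's idea (see [22]), and Lemma 3.3 is a case of known regularity results (see [19, 22]). The quadratic term in our scores is suggested by Kakutani's theorem on product measures [18]. The recursion follows McNaughton [20] and Zielonka [25]. Eliminating infinitesimals by repeated squaring is standard [11]. The bilinear systems of Section 4.2 are close to those of Hansen [16].

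## 2 Preliminaries

### 2.1 Notation and Real Arithmetic

We write $\Delta(X)$ for the probability distributions on a finite set $X$. Formulas over the reals have integer polynomials, written as sums of products of variables. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of existential sentences. We use four facts.

- **(R1)** $\exists\mathbb R\subseteq\mathsf{PSPACE}$ [12].
- **(R2)** An existential formula of length $N$ is equivalent to a quantifier-free formula whose integer polynomials have degree and coefficient length at most $2^{\mathrm{poly}(N)}$ [4].
- **(R3)** A problem is in $\exists\mathbb R$ if it has a polynomial-time real-RAM verifier with real and integer witnesses [14].
- **(R4)** Solvability in $[\frac12,2]$ of a system of equations of the forms $X_a=1$, $X_a+X_b=X_c$ and $X_aX_b=1$ is $\exists\mathbb R$-complete [1].

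A vector $(\varepsilon_1,\dots,\varepsilon_m)$ is *$K$-steep* if $0<\varepsilon_j\le\varepsilon_{j-1}^K$ for all $j$, where $\varepsilon_0=\frac12$.

**Lemma 2.1.** *Let $\Psi(\varepsilon_1,\dots,\varepsilon_m)$ be an existential formula of length $N$. For $K=2^\ell$, with $\ell$ a fixed polynomial in $N$, the formula has the same truth value on all $K$-steep vectors. An existential sentence with this* limit value *is computable in polynomial time.*

*Proof.* Take a non-zero polynomial in the formula given by (R2). Let its degree be at most $D$, and let the absolute values of its coefficients sum to at most $2^H$. We can choose $\ell$ so that $K>D+H$ for all these polynomials.

Order the monomials by the exponent of $\varepsilon_m$, then of $\varepsilon_{m-1}$, and so on. Consider the least monomial and any other, and let $j$ be the largest index where their exponents differ. On a steep vector, the ratio of the other monomial to the least is at most $\varepsilon_j/\varepsilon_{j-1}^D\le2^{D-K}<2^{-H}$. So the coefficient of the least monomial determines the sign.

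Finally, the steep vector with $\varepsilon_j=\varepsilon_{j-1}^K$ is defined by $m\ell$ squarings. ∎

### 2.2 Concurrent Game Structures

**Definition 2.1.** A *concurrent game structure* has a finite set $\mathsf{St}$ of states, agents $\mathsf{Agt}=\{1,\dots,n\}$, and a finite non-empty set $\mathsf{avb}(s,j)$ of actions for each state $s$ and agent $j$. A transition function gives a rational distribution $\mathsf{tr}(s,\bar a)\in\Delta(\mathsf{St})$ for each tuple $\bar a$ of available actions. It is given as an explicit table. The structure is *deterministic* if all these distributions are point masses, as in [5, 6].

A *mixed move* at $s$ is a tuple $\xi=(\xi_j)_j$ with $\xi_j\in\Delta(\mathsf{avb}(s,j))$. We put
$$\mathsf{tr}(s,\xi)=\sum_{\bar a}\Big(\prod_j\xi_j(a_j)\Big)\mathsf{tr}(s,\bar a).$$

A *history* is a non-empty finite sequence of states, and a *path* is an infinite one. A *play* is a path in which every step has positive probability under some move. We write $[h]$ for the set of paths extending $h$. Unions of such sets are *open*.

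**Definition 2.2.** A *strategy* of agent $j$ maps each history $h$ to a distribution on $\mathsf{avb}(\mathsf{last}(h),j)$. A *profile* $\sigma$ consists of one strategy per agent, so it maps histories to mixed moves.

Strategies therefore depend only on the sequence of states.

### 2.3 Concurrent Games and Solution Concepts

Let $\mathit{occ}(\rho)$ and $\mathit{inf}(\rho)$ be the sets of states that occur in $\rho$ at least once and infinitely often. An *objective* $\Phi$ is a Boolean circuit that takes two sets of states as input. A path $\rho$ satisfies it if $(\mathit{occ}(\rho),\mathit{inf}(\rho))\models\Phi$.

Reachability, safety, Büchi, coBüchi, parity and Muller objectives translate into this form in polynomial time. In particular, a Büchi objective asks that $\mathit{inf}(\rho)$ meet a given accept set. A Muller objective colours the states and lists the allowed sets of colours of $\mathit{inf}(\rho)$.

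A *game* is a structure with an initial state $s_0$ and an objective $\mathsf{Obj}_j$ for each agent. The *payoff* of $j$ under a profile is the probability of $\mathsf{Obj}_j$.

**Definition 2.3.** A profile is an *NE* if no agent can increase her payoff by changing only her strategy. It is a *Boolean equilibrium* if, in addition, every payoff is 0 or 1. Its *winners* are the agents with payoff 1.

Following [5], a set of winners is *Pareto optimal* if no play from $s_0$ is won by a strict superset. In a deterministic game, this is the same as its payoff vector being undominated by that of any mixed profile.

### 2.4 Rational Synthesis Problems

Each problem takes a game as input.

**Problem 1 (Constrained Existence).** Given $\mathbf v,\mathbf u\in\{0,1\}^n$, is there a Boolean equilibrium whose payoff lies between $\mathbf v$ and $\mathbf u$?

**Problem 2 (Social Welfare, SWDP).** Given $v\in\mathbb N$, is there a Boolean equilibrium with at least $v$ winners?

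**Problem 3 (Pareto Optimality, PODP).** Is there a Boolean equilibrium whose set of winners is Pareto optimal?

## 3 The Randomised Suspect Game

### 3.1 Scenarios

Fix the states, agents and actions. A *scenario* $i$ consists of a transition table $\mathsf{tr}_i$, an objective $\Phi_i$ called its *goal*, and optionally an agent $d$ called its *deviator*. Put
$$D_i(s,\xi)=\{\mathsf{tr}_i(s,\langle\xi_{-d},a\rangle)\mid a\in\mathsf{avb}(s,d)\},$$
or $D_i(s,\xi)=\{\mathsf{tr}_i(s,\xi)\}$ if there is no deviator.

An *$i$-law* of a profile $\sigma$ from a history $h$ is a probability measure on $[h]$ obtained as follows. After each history $h'$, the next state is drawn from some distribution in the convex hull of $D_i(\mathsf{last}(h'),\sigma(h'))$. These are exactly the measures that the deviator can induce.

**Theorem 3.1.** *Given a state $s_0$ and a finite set $I$ of scenarios, one can decide in polynomial space whether there is a single profile such that, for every $i\in I$, the goal $\Phi_i$ holds almost surely under every $i$-law from $s_0$.*

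With one scenario, this decides almost-sure winning for a team without shared randomness. With several scenarios that have the same deviator, it decides almost-sure winning against an opponent of hidden type. The rest of this section proves the theorem.

### 3.2 Suspects and Viable Sets

A *position* is a triple $(s,P,O)$ with $P\subseteq I$ and $s\in O\subseteq\mathsf{St}$. Here $P$ contains the scenarios still suspected, and $O$ the states already visited. The position is *winning* if some profile ensures $(O\cup\mathit{occ}(\rho),\mathit{inf}(\rho))\models\Phi_i$ almost surely, for every $i\in P$ and every $i$-law from $s$. Positions with $P=\emptyset$ are winning. We must decide whether $(s_0,I,\{s_0\})$ is winning.

Fix a *stage* $(P,O)$ with $P\ne\emptyset$. For a mixed move $\xi$ at $s\in O$, define
$$\mathsf{Susp}(s,\xi,t)=\{i\in P\mid\mu(t)>0\text{ for some }\mu\in D_i(s,\xi)\},$$
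$$T(s,\xi)=\{t\in O\mid\mathsf{Susp}(s,\xi,t)=P\}.$$
A state $t\notin T(s,\xi)$ is an *exit*. It leads to the position $(t,\mathsf{Susp}(s,\xi,t),O\cup\{t\})$ of a *later* stage, in which $P$ has shrunk or $O$ has grown. Given a profile, a history or path is *inner* if it takes no exit.

For $W\subseteq O$, a move $\xi$ at $s$ is *$W$-safe* if $T(s,\xi)\subseteq W$ and every exit leads to a winning position. This depends only on the supports of the distributions $\xi_j$.

The set $W$ is *viable* if, from each $s\in W$, there is a profile with two properties:

- **(V1)** It plays a $W$-safe move after every inner history.
- **(V2)** For each $i\in P$, the set $N_i$ of inner paths with $(O,\mathit{inf}(\rho))\not\models\Phi_i$ is null under every $i$-law.

**Lemma 3.2.** *The set of states $s$ for which $(s,P,O)$ is winning is viable, and it contains every viable set.*

*Proof.* Let $\sigma$ win from $(s,P,O)$. Then (V2) holds. Let $h$ be inner, let $t$ be a state, and put $P'=\mathsf{Susp}(\mathsf{last}(h),\sigma(h),t)$. For each $i\in P'$, some $i$-law gives $[ht]$ positive probability, and it can be continued by any $i$-law from $ht$. So the continuation of $\sigma$ after $ht$ wins from $(t,P',O\cup\{t\})$. This gives (V1).

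Conversely, from a state of a viable set, follow its profile until the first exit. Then switch to a winning profile for the new position. Under an $i$-law, an exit that removes $i$ from the suspects has probability zero. Hence this profile wins. ∎

**Lemma 3.3.** *Let $\sigma$ satisfy (V2) from $s$, and let $i\in P$. There is a function $M_i$ from inner histories to $[1,\infty)$ that tends to infinity along every path in $N_i$ and satisfies*
$$\sum_{t\in T(\mathsf{last}(h),\sigma(h))}\mu(t)M_i(ht)\le M_i(h)\qquad\text{for all }\mu\in D_i(\mathsf{last}(h),\sigma(h)).$$

*Proof.* Let $v(X\mid h)$ be the supremum of the probability of $X$ over the $i$-laws from $h$. Let $\bar v(X\mid h)$ be the infimum of $v(Y\mid h)$ over open sets $Y\supseteq X$. We first show that $\bar v(N_i\mid s)=0$.

The function $\bar v(\cdot\mid s)$ is countably subadditive. The set $N_i$ is a countable union of sets $X$ of the following form: the inner paths from $s$ that stay in a set $Z$ from a given time on, and visit every state of $Z$ infinitely often. It suffices to treat one such $X$.

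This $X$ is a countable intersection of open sets. So we can write $X=\bigcap_k\bigcup_{h\in H_k}[h]$, where $H_0=\{s\}$, each $H_k$ is prefix-free, and each member of $H_{k+1}$ properly extends one of $H_k$. Combining nearly optimal open covers below the members of $H_{k+1}$ gives, for $h\in H_k$,
$$\bar v(X\mid h)\le\sup_{\mathbb P}\sum_{h'\in H_{k+1}}\mathbb P([h'])\,\bar v(X\mid h'),$$
where $\mathbb P$ ranges over the $i$-laws from $h$.

Fix $\eta>0$. From each $h\in H_k$, follow a law that is within $\eta2^{-k-1}$ of this supremum until $H_{k+1}$ is reached. The resulting $i$-law reaches every $H_k$ with probability at least $\bar v(X\mid s)-\eta$. It therefore gives $X$ at least this probability. By (V2), $\bar v(X\mid s)\le\eta$, which proves the claim.

Now choose open sets $Y_k\supseteq N_i$ with $v(Y_k\mid s)\le2^{-k}$, and put $M_i(h)=1+\sum_kv(Y_k\mid h)$. Each summand satisfies the required inequality. The value $M_i(s)$ is finite. Every inner step has positive probability under some $\mu$, so $M_i$ is finite on all inner histories. Along a path in $N_i$, each summand is eventually 1, since $Y_k$ is open. ∎

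### 3.3 Games at a Single State

Fix also a non-empty set $W\subseteq O$. Two players, Eve and Adam, dispute its viability. If $\pi$ is one of them, $\bar\pi$ is the other.

The *items* are the elements of the disjoint union $W\sqcup P$. A *round* is a triple $(s,t,A)$ consisting of a source $s\in W$, a target $t\in W$ and a set $A\subseteq P$ of *alarms*. An alarm for $i$ stands for a unit of evidence against scenario $i$. The items that *occur* in the round are $t$ and the members of $A$. A *record* is a finite or infinite sequence of rounds. An item *recurs* if it occurs infinitely often.

A *list* $\Lambda=(r_1,\dots,r_m)$ is a sequence of distinct items, each marked Eve or Adam. Scenarios are always marked Eve. The list is *complete* if it contains all of $W$. A record *obeys $\Lambda$ for $\pi$* if the first recurring item of $\Lambda$, when there is one, is marked $\pi$.

Let $\xi$ be a move at $s$, and write $T=T(s,\xi)$. A *bet* for $i$ is a map $b:T\to(0,\infty)$ that satisfies the first inequality below. A *score* for $i$ is a map $c:T\to[-1,1]$ that satisfies the second. Both are required for all $\mu\in D_i(s,\xi)$:
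$$\sum_{t\in T}\mu(t)b(t)\le1,\qquad\qquad\sum_{t\in T}\mu(t)\big(1+c(t)+c(t)^2\big)\le1.$$

Given a complete list and a score $c_i$ for each listed scenario, define the *gain* of index $j$ at $t\in T$ by
$$g_j(t)=\begin{cases}c_{r_j}(t)&\text{if }r_j\in P,\\ 1&\text{if }r_j=t\text{ and it is marked Eve},\\ -1&\text{if }r_j=t\text{ and it is marked Adam},\\ 0&\text{otherwise.}\end{cases}$$

The central condition is the following statement $\Theta_{s,\Lambda}(\varepsilon)$:

> There are a $W$-safe move $\xi$ at $s$ and scores for the listed scenarios such that $\sum_{j=1}^m\varepsilon_jg_j(t)\ge0$ for every $t\in T(s,\xi)$.

This is a disjunction, over the safe choices of supports, of existential formulas of polynomial length. By Lemma 2.1 it has one truth value on all $K$-steep vectors, for a suitable $K$ that we now fix. The pair $(s,\Lambda)$ *belongs to Eve* if this value is true, and *to Adam* otherwise.

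The next two lemmas turn these two cases into deterministic procedures, called *devices*, that play rounds $0,1,2,\dots$ with source $s$. Each device maintains a steep vector $\varepsilon$. To *renew from $j$* after round $k$ is to replace $\varepsilon_j,\dots,\varepsilon_m$ by values at most $2^{-k-1}$, keeping the vector steep. The renewals that affect index $j$ divide time into *$j$-periods*. In a $j$-period that starts at round $k$, the weight $\varepsilon_j$ is constant and at most $2^{-k}$.

**Lemma 3.4.** *Let $(s,\Lambda)$ belong to Eve. There is a device that, in each round, outputs a $W$-safe move $\xi$ and scores $c_i$ for the listed scenarios, receives a target $t\in T(s,\xi)$, and raises alarms for some listed scenarios. For all sequences of targets:*

1. *the record obeys $\Lambda$ for Eve;*
2. *if $i$ recurs, the partial sums of the values $c_i(t)$ are unbounded above.*

*Proof.* The device outputs a witness of $\Theta_{s,\Lambda}(\varepsilon)$. Let $C_i$ be the sum of the values $c_i(t)$ so far, and let $a_i$ be the number of alarms raised for $i$. After updating $C_i$, the device raises an alarm for $i$ if $C_i\ge a_i+1$. This gives (2). Since scores are at most 1, we have $C_i<a_i+1$ at the end of every round. If items marked Eve occur in the round, the device renews from the least of their indices.

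Let $r_j$ be marked Eve. It occurs at most once in each $j$-period. Over any initial part of a $j$-period that starts at round $k$, the gains $g_j$ sum to at most $2k+2$. This is clear if $r_j$ is a state. If $r_j=i$ is a scenario, then $C_i\ge-k$ and $a_i\le k$ at the start, and $C_i$ stays below $k+2$.

So, at any time, the weighted gains of the indices marked Eve total at most $m\sum_k(2k+2)2^{-k}=8m$. In each round the sum of all weighted gains is non-negative. Hence the occurrences of items marked Adam have total weight at most $8m$.

Suppose that the first recurring item $r_j$ is marked Adam. Then $\varepsilon_j$ is renewed only finitely often, so the occurrences of $r_j$ have infinite total weight. This contradiction proves (1). ∎

**Lemma 3.5.** *Let $(s,\Lambda)$ belong to Adam. There is a device that, in each round, receives a $W$-safe move $\xi$ and a bet $b_i$ for each $i\in P$, and outputs a target $t\in T(s,\xi)$ and a set of alarms. For all inputs:*

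1. *the record obeys $\Lambda$ for Adam;*
2. *if $i$ does not recur, the partial products of the values $b_i(t)$ are bounded above.*

*Proof.* The device keeps a number $x_i>0$ for each $i\in P$, initially 1. With $\phi(x)=x/(1+x)$, it defines
$$c_i(t)=\phi(x_ib_i(t))-\phi(x_i).$$

We check that $c_i$ is a score. Clearly $|c_i|<1$. Dropping indices,
$$c=\frac{x(b-1)}{(1+x)(1+xb)},\qquad\frac{x(b-1)}{(1+x)^2}-c=(1+xb)c^2\ge c^2.$$
For $\mu\in D_i(s,\xi)$, it follows that
$$\sum_{t\in T}\mu(t)\big(c(t)+c(t)^2\big)\le\frac{x}{(1+x)^2}\big(1-\mu(T)\big)\le1-\mu(T),$$
as required.

Since $\Theta_{s,\Lambda}(\varepsilon)$ is false, some $t\in T$ has $\sum_j\varepsilon_jg_j(t)<0$. The device outputs this target and multiplies each $x_i$ by $b_i(t)$. If now $x_i\ge3$, it raises an alarm for $i$ and resets $x_i$ to 1. This gives (2). If $t$ is marked Adam, the device renews from the index of $t$.

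Consider an initial part of a $j$-period in which $r_j$ occurs $a$ times.

- If $r_j$ is marked Adam, then $a\le1$, and the gains $g_j$ sum to at least $-1$.
- If $r_j$ is marked Eve, they sum to at least $a/4-1$. This is clear for a state. For a scenario the sum telescopes, and each reset lowers $\phi(x_i)$ by at least $\phi(3)-\phi(1)=\frac14$.

The terms $-1$ have total weight at most $m\sum_k2^{-k}=2m$. The sum of all weighted gains is negative. Hence the occurrences of items marked Eve have total weight at most $8m$.

If the first recurring item were marked Eve, its weight would be renewed only finitely often, contradicting this bound. This proves (1). ∎

### 3.4 Combining the States

Let $X$ be a set of items that meets $W$. Eve *wins* $X$ if $(O,X\cap W)\models\Phi_i$ for every $i\in P\setminus X$. Otherwise Adam wins $X$. A set won by Adam remains so when scenarios are removed from it.

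Colour the items so that each scenario has a colour of its own, and the winner of a set depends only on its colours. Giving every item its own colour always works.

A *$\pi$-schedule* on $U\subseteq W$ has finitely many *cells*, each labelled by a pair that belongs to $\pi$. It also has a rule that, given the record so far and the next source $s\in U$, assigns the next round to a cell whose label has state $s$. An infinite record with sources in $U$ is *admissible* if the rounds assigned to each cell obey that cell's list for $\pi$. A record is *eventually connected* if, from some point on, each source equals the previous target.

**Definition 3.1.** Let $\Lambda$ be a list, not necessarily complete. Player $\pi$ *holds* $(U,\Lambda)$ if there is a $\pi$-schedule on $U$ such that every admissible record satisfies:

- **(H1)** It obeys $\Lambda$ for $\pi$.
- **(H2)** If no item of $\Lambda$ recurs, then all recurring states lie in $U$.
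- **(H3)** If no item of $\Lambda$ recurs and the record is eventually connected, then $\pi$ wins the set of recurring items.

We use three observations.

- **(F1)** A record that obeys a list for $\pi$ also obeys each prefix of that list for $\pi$.
- **(F2)** If a record splits into finitely many subsequences that each obey $\Lambda$ for $\pi$, then it obeys $\Lambda$ for $\pi$. Indeed, its first recurring item is the first recurring item of one of them.
- **(F3)** If $\bar\pi$ holds $(U,\Lambda\Lambda')$ and all items of $\Lambda'$ are marked $\pi$, then $\bar\pi$ holds $(U,\Lambda)$. Indeed, if no item of $\Lambda$ recurs, then (H1) prevents any item of $\Lambda'$ from recurring.

The following procedure takes a list $\Lambda$ and a non-empty set $V\subseteq W$ that contains all unlisted states of $W$.

**Procedure** $\mathsf{Solve}(\pi,V,\Lambda)$.

1. *The list is complete.* If some $(s,\Lambda)$ with $s\in V$ belongs to $\bar\pi$, return $\{s\}$. Otherwise return $\emptyset$.
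2. *The list is incomplete, and $\pi$ wins the set of unlisted items.* Let $\Gamma$ be the set of colours of unlisted items, omitting scenario colours if $\pi$ is Adam. For $\gamma\in\Gamma$, let $\Lambda_\gamma$ be $\Lambda$ followed by the unlisted items of colour $\gamma$, marked $\pi$. If some call $\mathsf{Solve}(\pi,V,\Lambda_\gamma)$ returns a non-empty set, return that set. Otherwise return $\emptyset$.
3. *The list is incomplete, and $\bar\pi$ wins the set of unlisted items.* Let $U=\mathsf{Solve}(\bar\pi,V,\Lambda)$. If $U=\emptyset$, return $V$. If $U=V$, return $\emptyset$. Otherwise let $\Lambda_U$ be $\Lambda$ followed by the unlisted states of $U$, marked $\pi$, and return $\mathsf{Solve}(\pi,V\setminus U,\Lambda_U)$.

The first call in case 3 falls under case 2. Every other call decreases $|V|$ plus the number of unlisted items. The recursion depth is therefore $O(|W|+|P|)$.

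**Lemma 3.6.** *If $\mathsf{Solve}(\pi,V,\Lambda)$ returns $\emptyset$, then $\pi$ holds $(V,\Lambda)$. If it returns $U'\ne\emptyset$, then $U'\subseteq V$ and $\bar\pi$ holds $(U',\Lambda)$. This is true however the pairs are divided between the two players.*

*Proof.* We use induction on the recursion. Condition (H2) is automatic for $V$, since $V$ contains all unlisted states. When we combine schedules, their cells are kept disjoint and each schedule sees only the rounds given to it.

*Case 1.* Use one cell $(s,\Lambda)$ for each source $s$. Then (F2) gives (H1). Conditions (H2) and (H3) are vacuous, since some state recurs and all states are listed.

*Case 2.* A non-empty answer is correct by (F3). Otherwise $\pi$ holds every $(V,\Lambda_\gamma)$. Keep a pointer that cycles through $\Gamma$. While it is at $\gamma$, give the rounds to the schedule for $\Lambda_\gamma$. Advance the pointer when an item of $\Lambda_\gamma\setminus\Lambda$ occurs. Then (F1) and (F2) give (H1).

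For (H3), suppose that no item of $\Lambda$ recurs and the record is eventually connected.

- If the pointer advances forever, the recurring items are unlisted and include every colour in $\Gamma$. So $\pi$ wins this set.
- If the pointer stops at $\gamma$, no item of $\Lambda_\gamma$ recurs, and that schedule receives all the remaining rounds. Its condition (H3) applies.

*Case 3.* The cases $U=\emptyset$ and $U=V$ follow directly from the induction hypothesis. A non-empty answer from the last call is correct by (F3). In the remaining case, $\pi$ holds both $(U,\Lambda)$ and $(V\setminus U,\Lambda_U)$. Give each round to the schedule responsible for its source. Again (F1) and (F2) give (H1).

Assume the premises of (H3). By (H2) for the first schedule, only finitely many rounds have their source in $U$ and their target outside $U$. So eventually either all sources are in $U$ or none is. In the first case, apply (H3) for the first schedule. In the second, no item of $\Lambda_U$ recurs, and we apply (H3) for the second schedule. ∎

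### 3.5 Deciding Viability

Let $\Lambda_0$ be the empty list.

**Proposition 3.7.** *If Eve holds $(W,\Lambda_0)$, then $W$ is viable. If Adam holds $(U,\Lambda_0)$ for some non-empty $U\subseteq W$, then $W$ is not viable. Hence $W$ is viable if and only if $\mathsf{Solve}(\mathrm{Eve},W,\Lambda_0)=\emptyset$.*

*Proof.* Suppose that Eve holds $(W,\Lambda_0)$. Put a separate device from Lemma 3.4 in each cell. Until an exit occurs, let the schedule choose a cell for the current state, play the move of its device, and report the next state to that device. This defines a profile satisfying (V1).

An inner path produces an admissible, connected record. By (H3), scenario $i$ recurs along every path in $N_i$. Then it recurs in some cell, and that cell's total score $C_i$ is unbounded above.

Fix an $i$-law and a cell that lists $i$. Consider the process equal to $\exp(C_i)$ before the first exit and to 0 from then on. Since $e^c\le1+c+c^2$ for $|c|\le1$, the definition of a score makes it a non-negative supermartingale. It is therefore almost surely bounded. There are finitely many cells, so $N_i$ is null. This proves (V2).

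Now suppose that Adam holds $(U,\Lambda_0)$ and that $W$ is viable. Take $s\in U$, a profile $\sigma$ satisfying (V1) and (V2) from $s$, and the functions $M_i$ of Lemma 3.3. Put a separate device from Lemma 3.5 in each cell of Adam's schedule.

We build a record while maintaining an inner history $h$ that ends in $U$, initially $h=s$. The schedule chooses a cell for the source $\mathsf{last}(h)$. Give its device the move $\sigma(h)$ and the bets
$$b_i(t)=M_i(ht)/M_i(h).$$
It returns a target $t$. If $t\in U$, continue with $ht$. Otherwise reset $h$ to $s$, without resetting the schedule or the devices.

The record is admissible. By (H2), $h$ is reset only finitely often, so the rounds after the last reset form an inner path $\rho$. By (H3), there is a scenario $i$ that does not recur and has $\rho\in N_i$.

In each of the finitely many cells, the partial products of the bets for $i$ are bounded above. The finitely many factors from before the last reset are positive. Hence the partial products along $\rho$ are bounded, and so $M_i$ is bounded along $\rho$. This contradicts Lemma 3.3.

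The last assertion follows from Lemma 3.6. ∎

*Proof of Theorem 3.1.* To decide a position $(s,P,O)$ with $P\ne\emptyset$, enumerate the sets $W$ with $s\in W\subseteq O$, and test each using $\mathsf{Solve}$. This is correct by Lemma 3.2 and Proposition 3.7.

To decide who owns a pair, enumerate the choices of supports. Test each for safety by recursive calls on later stages. For a safe choice, evaluate the limit value of its formula using Lemma 2.1 and (R1).

A chain of stages has length at most $|I|+|\mathsf{St}|$. Within a stage, the recursion has polynomial depth and each call stores polynomially many bits. So the whole algorithm uses polynomial space. ∎

## 4 Relevant Boolean Equilibria for Omega-regular Concurrent Games

### 4.1 General Objectives

**Theorem 4.1.** *Problems 1–3 are in PSPACE for the objectives of Section 2.3, including games with stochastic transitions.*

*Proof.* Let $X\subseteq\mathsf{Agt}$. Form the following scenarios, all with the game's transition table:

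- one scenario with no deviator and goal $\bigwedge_{j\in X}\mathsf{Obj}_j$;
- for each $j\notin X$, a scenario with deviator $j$ and goal $\neg\mathsf{Obj}_j$.

An agent with payoff 1 cannot improve. So a profile is a Boolean equilibrium with winners $X$ exactly when it meets all these goals almost surely. Theorem 3.1 decides whether such a profile exists.

Enumerate the sets $X$ and check the side condition of the problem. For PODP, we must also test whether some play is won by a strict superset of $X$. This test is in NP, because the pair $(\mathit{occ}(\rho),\mathit{inf}(\rho))$ of any play is realised by a lasso of polynomial length. ∎

One lemma transfers lower bounds to all three problems. Call a deterministic game *pointed* if it has at most three agents and a reachable absorbing state $q$ with the following property. One agent, the *host*, wins exactly the plays that reach $q$, and every other agent loses those plays.

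**Lemma 4.2.** *For Büchi objectives, and for Muller objectives, deciding whether a pointed game has an NE that reaches $q$ almost surely reduces in polynomial time to each of Problems 1–3. The first reduction adds no agent, and the other two add two.*

*Proof.* For Problem 1, ask that the host be the only winner.

For SWDP, add two agents who have the host's objective and no choices, and ask for three winners.

For PODP, add an initial state where the host either enters the old game or lets two new agents play one round of matching pennies. That round leads to one of two absorbing states. Each is won by one new agent and by all old agents except the host. The new agents lose every play of the old game.

The Pareto optimal sets are now the host alone and the winner sets of the two new states. No Boolean equilibrium has either of the latter, since the losing new agent could obtain $\frac12$ by randomising uniformly. Boolean equilibria won by the host alone correspond to NE of the old game that reach $q$ almost surely. ∎

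### 4.2 Büchi Games

**Lemma 4.3.** *Given square matrices $B_1,\dots,B_p$ with entries in $\{-2,\dots,2\}$, it is $\exists\mathbb R$-hard to decide whether there are probability vectors $x,y$ with $x^{\mathsf T}B_ky>0$ for all $k$.*

*Proof.* Take a system as in (R4), and introduce a copy $Y_a$ of each variable $X_a$. Express the system by inequalities $f\ge0$ in non-negative variables, where $f$ has one of the forms
$$\pm(X_a-Y_a),\quad2X_a-1,\quad2-X_a,\quad\pm(X_a-1),\quad\pm(X_a+X_b-X_c),\quad\pm(X_aY_b-1).$$

Let $\Psi(\delta)$ say that the inequalities $f\ge-\delta$ have a non-negative solution. Take $K=2^\ell$ from Lemma 2.1. If $\Psi$ holds for one $\delta\in(0,2^{-K}]$, it holds for all of them. By compactness, the original system then has a solution.

Add non-negative variables $X'_j,Y'_j$ for $0\le j\le\ell$, with the constraints
$$2X'_0<1,\quad2Y'_0<1,\quad X'_{j+1}<X'_jY'_j,\quad Y'_{j+1}<X'_jY'_j\quad(j<\ell),\quad X'_\ell>0.$$
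These are satisfiable, and they force $0<X'_\ell<2^{-K}$. Replace each $f\ge0$ by $f+X'_\ell>0$. The resulting strict system is solvable exactly when the original one is.

Every inequality is affine in $(X,X')$ and in $(Y,Y')$. Write the variables of the first group as $x_u/x_0$ and those of the second as $y_v/y_0$. Multiply by $x_0y_0$, and add the inequality $x_0y_0>0$. This gives bilinear forms with the stated coefficients, and $x,y$ can be normalised. ∎

**Theorem 4.4.** *For Büchi objectives, Problem 1 is $\exists\mathbb R$-complete for every fixed number $n\ge3$ of agents, and SWDP and PODP are $\exists\mathbb R$-complete for every fixed $n\ge5$. Hardness holds for deterministic games.*

*Proof.* **Hardness.** Given the matrices of Lemma 4.3, we build a pointed game with states $s_0,q,z,+,-,e_1,e_2$. The accept sets of agents 1, 2 and 3 are $\{e_1,z\}$, $\{e_2,z\}$ and $\{q\}$. The states $q$ and $z$ are absorbing. At the *signals* $+$ and $-$, agent 3 chooses between $e_1$ and $e_2$, both of which lead to $s_0$.

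At $s_0$ the actions are as follows. Here $u$ is a row index, $v$ is a column index, and $j,w\in\{0,1,2,3\}$.

- Agent 1 has one *quiet* action, and *loud* actions $\top$ and $(k,j)$.
- Agent 2 has quiet actions $u$ and loud actions $j$.
- Agent 3 chooses a pair $(v,w)$.

| Agent 1 | Agent 2 | Successor of $s_0$ |
|---|---|---|
| quiet | quiet | $q$ |
| loud | loud | $z$ |
| $\top$ | quiet | $+$ |
| $(k,j)$ | quiet $u$ | $+$ if $(w+j)\bmod4<2+B_k(u,v)$, otherwise $-$ |
| quiet | loud $j$ | $+$ if $(w+j)\bmod4<2$, otherwise $-$ |

Suppose that $x,y$ solve the system, and put $\delta=\min_kx^{\mathsf T}B_ky/4\in(0,\frac12]$. Let agent 1 always be quiet, and let agent 2 draw $u$ from $x$. Agent 3 draws $v$ from $y$ and, independently, $w$ uniformly. At a signal, she chooses $e_2$ if the fraction of $+$ among the signals so far exceeds $\frac12+\frac\delta2$, and $e_1$ otherwise.

This profile reaches $q$, and no unilateral deviation reaches $z$. If agent 1 deviates, each signal is $+$ with conditional probability at least $\frac12+\delta$. If agent 2 deviates, that probability is $\frac12$. By the strong law for bounded martingale differences, a deviator $d$ almost surely visits $e_d$ only finitely often. So the profile is an NE.

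Suppose instead that the system has no solution, and that an NE $\sigma$ reaches $q$ almost surely. Consider a history $h$ ending in $s_0$ at which $\sigma_1$ and $\sigma_2$ are quiet with probability 1. Each of these two agents can then produce a uniformly random signal:

- Agent 2 plays a uniform $j$.
- For agent 1, let $x=\sigma_2(h)$, and let $y$ be the distribution of $v$ under $\sigma_3(h)$. Some $k$ has $x^{\mathsf T}B_ky\le0$. Playing $(k,j)$ with uniform $j$ gives $+$ with probability at most $\frac12$. Mixing in $\top$ makes it exactly $\frac12$.

Let $\tau_1$ and $\tau_2$ be the deviations that do this at every such history. By induction on the length of histories, they induce the same law. Indeed, suppose that a history ending in $s_0$ has positive probability under both. Then $\sigma_1$ and $\sigma_2$ must be quiet there with probability 1, since otherwise the other agent could reach $z$ with positive probability.

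Under this common law, $e_1$ or $e_2$ is visited infinitely often almost surely. So one deviation has payoff at least $\frac12$, a contradiction. Lemma 4.2 now gives hardness. Further agents, with no choices and empty accept sets, can be added freely.

**Membership.** Guess the set of winners and form the scenarios of Theorem 4.1. The goals ignore $\mathit{occ}$, so we may take $O=\mathsf{St}$ throughout. For fixed $n$ there are then boundedly many stages.

Colour each state by the set of agents that accept it. This uses boundedly many colours. Case 2 of $\mathsf{Solve}$ removes a colour from the unlisted items, and the last call of case 3 is iterated at most $|W|$ times. So $\mathsf{Solve}$ makes polynomially many calls.

The verifier guesses, for each non-empty $P$:

- a set $W_P$ of states claimed to be winning;
- polynomially many pairs claimed to belong to Eve;
- for each such pair, a choice of supports and a real witness for the sentence of Lemma 2.1.

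It checks the witnesses, and checks safety using the guessed sets for later stages. It assigns all other pairs to Adam, and checks that $\mathsf{Solve}(\mathrm{Eve},W_P,\Lambda_0)=\empt\!$ whenever $W_P$ is non-empty. Finally it checks that $s_0\in W_I$.

A positive instance is accepted by guessing the true winning sets and the queried pairs that belong to Eve. For soundness, use induction on $|P|$. The guessed positions of later stages are winning, so every verified pair really belongs to Eve. By Lemma 3.6, she holds $(W_P,\Lambda_0)$ using only these pairs. Proposition 3.7 and Lemma 3.2 then show that the states in $W_P$ are winning.

The side conditions can be checked in polynomial time. For PODP, inspect the accept sets met by each reachable strongly connected component that contains a cycle. Membership follows from (R3). ∎

Büchi objectives are parity objectives, so all three problems are also $\exists\mathbb R$-hard for parity games.

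### 4.3 Muller Games

**Theorem 4.5.** *For Muller objectives, Problems 1–3 are PSPACE-complete. Hardness holds for deterministic games.*

*Proof.* Deciding the winner of a two-player turn-based zero-sum Muller game is PSPACE-complete [17]. Let agents 1 and 2 take the roles of its players. Add an initial state where agent 1 either enters this game or moves to a new absorbing state $q$, which she loses. Agent 1 keeps her Muller objective. Agent 2 wins exactly when $q$ is reached.

If the second player has a winning strategy in the Muller game, it supports an NE that moves to $q$. Otherwise, by determinacy, agent 1 can enter the game and win surely, so no NE reaches $q$ almost surely. Lemma 4.2 gives hardness, and Theorem 4.1 gives membership. ∎

## 5 Conclusion

The suspect game extends to independent randomisation when equilibrium payoffs are Boolean. Besides excluding suspects by impossible transitions, the extension accumulates statistical evidence against them. This gives polynomial-space algorithms for all three problems, and the bound is optimal for Muller objectives. The Büchi lower bound shows that solving polynomial inequalities is unavoidable, even in deterministic games.

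We do not claim that the PSPACE bound is tight for the other objectives. In particular, the exact complexity for Büchi and parity games with unboundedly many agents remains open. Our results also leave open the case of Boolean subgame perfect equilibria, and that of equilibrium strategies that depend on an agent's own past actions.

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow (2022): *The art gallery problem is ∃ℝ-complete.* J. ACM 69(1).

[2] L. de Alfaro, T. A. Henzinger (2000): *Concurrent omega-regular games.* LICS.

[3] N. Alon, B. Gunby, X. He, E. Shmaya, E. Solan (2024): *Identifying the deviator.* Annals of Applied Probability 34.

[4] S. Basu, R. Pollack, M.-F. Roy (1996): *On the combinatorial and algebraic complexity of quantifier elimination.* J. ACM 43(6).

[5] P. Bhaduri (2025): *The complexity of pure strategy relevant equilibria in concurrent games.* arXiv:2505.07501.

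[6] P. Bouyer, R. Brenguier, N. Markey, M. Ummels (2015): *Pure Nash equilibria in concurrent deterministic games.* Logical Methods in Computer Science 11(2).

[7] P. Bouyer, N. Markey, D. Stan (2014): *Mixed Nash equilibria in concurrent terminal-reward games.* FSTTCS.

[8] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini (2026): *Randomise alone, reach as a team.* arXiv:2603.07094.

[9] L. Brice, T. A. Henzinger, A. Montaseri, A. Shafiee, K. S. Thejaswini (2026): *Limit-sure winning in team games without shared randomness.* arXiv:2610.13569.

[10] T. Brihaye, V. Bruyère, A. Goeminne, N. Thomasset (2021): *On relevant equilibria in reachability games.* J. Computer and System Sciences 119.

[11] P. Bürgisser, F. Cucker (2009): *Exotic quantifiers, complexity classes, and complete problems.* Foundations of Computational Mathematics 9.

[12] J. Canny (1988): *Some algebraic and geometric computations in PSPACE.* STOC.

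[13] K. Chatterjee, L. Doyen, J.-F. Raskin, O. Sankur (2025): *The value problem for multiple-environment MDPs with parity objective.* ICALP.

[14] J. Erickson, I. van der Hoog, T. Miltzow (2020): *Smoothing the gap between NP and ∃ℝ.* FOCS.

[15] D. Fisman, O. Kupferman, Y. Lustig (2010): *Rational synthesis.* TACAS.

[16] K. A. Hansen (2019): *The real computational complexity of minmax value and equilibrium refinements in multi-player games.* Theory of Computing Systems 63.

[17] P. Hunter, A. Dawar (2005): *Complexity bounds for regular games.* MFCS.

[18] S. Kakutani (1948): *On equivalence of infinite product measures.* Annals of Mathematics 49.

[19] D. A. Martin (1998): *The determinacy of Blackwell games.* J. Symbolic Logic 63(4).

[20] R. McNaughton (1993): *Infinite games played on finite graphs.* Annals of Pure and Applied Logic 65.

[21] J.-F. Raskin, O. Sankur (2014): *Multiple-environment Markov decision processes.* FSTTCS.

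[22] G. Shafer, V. Vovk (2019): *Game-Theoretic Foundations for Probability and Finance.* Wiley.

[23] M. Suilen, M. van der Vegt, S. Junges (2024): *A PSPACE algorithm for almost-sure Rabin objectives in multi-environment MDPs.* CONCUR.

[24] M. Ummels, D. Wojtczak (2011): *The complexity of Nash equilibria in stochastic multiplayer games.* Logical Methods in Computer Science 7(3).

[25] W. Zielonka (1998): *Infinite games on finitely coloured graphs with applications to automata on infinite trees.* Theoretical Computer Science 200.
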